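# From Energy Budgets to Power Caps: A Sharp Online Bound for DVFS

Claude

*Autonomous unpublished manuscript*

***Abstract*—A datacenter in demand response must keep its power below a cap, while the simplest way to admit tasks is to add up their energy. We ask how much power it takes to serve a set of tasks that passes such an energy test. Each task has its own deadline and its own GPU, whose power is proportional to the α-th power of a freely adjustable speed, for a common α > 1. Suppose that the tasks contained in any time interval need energy at most Λ times its length. We prove that the worst-case peak power is exactly c^(α−1)Λ, where c is the norm of the uncentered Hardy–Littlewood maximal operator on L^α(ℝ). This constant cannot be improved with full knowledge of the future, and a deterministic online algorithm that is given Λ attains it within a factor 1+ε. For cubic power, the guaranteed utilization of a cap is 35.5%, and for every α it exceeds 27.8%. If each task must keep one frequency and the cap applies to slot averages, the constant becomes (2+o(1)) ln α as α → ∞, both online and offline.**

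## I. Introduction

During emergency demand response (EDR), the grid limits the power that a datacenter may draw. In a GPU cloud, dynamic voltage and frequency scaling (DVFS) can be applied to each virtual machine separately, so this limit couples the speeds of otherwise independent tasks.

He, Ma and Huang [1] formulate the limit in two ways. Their online auction caps consumption in every time slot. Their one-round auction assigns each task its least-energy setting and caps the total energy. The second formulation is much easier to use, since each task is reduced to one number. The first is the one that controls the peak.

This work asks for the exchange rate between the two. *If the least energies of the admitted tasks fit a budget in every time interval, what power cap suffices to finish them?*

With linear power the rate is 1, attained by earliest-deadline-first (EDF) scheduling. With DVFS, a task attains its least energy only by running evenly over its whole window. Overlapping windows then create peaks, and moving work away from a peak costs extra energy elsewhere. An online scheduler must make these moves before it knows where the peaks will be.

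Let power be proportional to $s^\alpha$ at speed $s\ge0$. Let $c_\alpha>1$ be the root of

$$(\alpha-1)c^\alpha-\alpha c^{\alpha-1}-1=0,\qquad\text{and put } C_\alpha=c_\alpha^{\alpha-1}. \tag{1}$$

Our contributions are as follows.

(i) The worst-case exchange rate is exactly $C_\alpha$. The lower bound holds offline. The upper bound is attained within $1+\varepsilon$ by an online algorithm that knows the budget. Tasks need not be small or have similar windows (Theorem 3).

(ii) Under time-varying caps announced in advance, every task set that can be finished offline can be finished online with the caps multiplied by $(1+\varepsilon)C_\alpha$. With no budget given, peak power admits a $(1+\varepsilon)eC_\alpha$-competitive algorithm (Corollaries 1 and 2).

(iii) If any two windows are nested or disjoint, as in a one-round auction, the exact rate is $(\alpha/(\alpha-1))^{\alpha-1}$ (Theorem 4).

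(iv) In [1], a task keeps one DVFS setting throughout its execution. We show that this restriction raises the rate to $(2+o(1))\ln\alpha$, when tasks may run for fractions of a slot. For cubic power the rate rises from about 2.81 to between 4.32 and 6.62 (Theorem 5).

**TABLE I: Values of the constants (rounded)**

| $\alpha$ | $c_\alpha$ | Rate $C_\alpha$ | Utilization $1/C_\alpha$ | Rate for nested windows | $eC_\alpha$ |
|---|---|---|---|---|---|
| 2 | 2.414 | 2.414 | 41.4% | 2 | 6.56 |
| 3 | 1.678 | 2.815 | 35.5% | 2.25 | 7.65 |
| $\to\infty$ | 1 | 3.591 | 27.8% | 2.718 | 9.76 |

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV develops the online algorithm and proves that its constant is optimal. Sec. V treats nested windows and single frequencies, and Sec. VI concludes.

## II. Related Work

Work on datacenter EDR has concentrated on incentives. Zhang *et al.* [2] design a truthful mechanism for colocation tenants, and He *et al.* [1] bring GPU DVFS into the auction. We use the per-task DVFS and interruptible tasks of [1], but study which admitted sets can be served. Unlike [1], we choose speeds slot by slot and do not fix a schedule on arrival.

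Yao *et al.* [3] introduce speed scaling with deadlines. Bansal *et al.* [4] show that the optimal deterministic ratio for the maximum speed of one processor is $e$, which gives $e^\alpha$ for its peak power. For separate processors that share a power supply, Różycki *et al.* [5] study offline makespan, and Vaze and Nair [6] study online flow time and energy. Bruchhold *et al.* [7] study online peak demand for rigid tasks. We know of no earlier sharp utilization bound, or constant competitive ratio for peak power, for deadline tasks on separate speed-scalable processors.

Utilization bounds go back to Liu and Layland [8]. Our booking step is the classical EDF argument for interval demand [9]. Chen *et al.* [10] prove that EDF is $1/(1-\eta)^2$-competitive for machine minimization when each task needs at most a fraction $\eta$ of its window. That setting corresponds to linear power with a speed limit. For slot averages, our Theorem 1 gives the factor $(1+\varepsilon)(1+\eta)/(1-\eta)$ there. Corollary 2 uses standard doubling with an averaged offset [11].

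The closest mathematical work is by Grafakos and Montgomery-Smith [12], who prove that $c_\alpha$ is the norm of the uncentered maximal operator on $L^\alpha(\mathbb R)$. Our hard instance is modeled on their extremal power function, and our division of a window into two parts parallels their left and right maximal functions. The dual of our offline problem is a maximal inequality for power means of negative order. Such means appear in Knopp's inequality [13], which has the constant of Theorem 4, and in sharp dyadic estimates for the harmonic maximal operator [14]. The argument of [12] inspects a function on both sides of each point and does not supply an online schedule. Our main contribution is a construction that reaches the two-sided constant using only the past. The proofs below do not rely on any of these results.

## III. System Model

### A. Tasks and power

Time consists of consecutive slots $[u_t,v_t]$, $t=1,\dots,T$, whose lengths $\ell_t>0$ are known in advance. There are $I$ tasks. Task $i$ has workload $w_i>0$ and window $W_i=[a_i,d_i]$, whose endpoints are slot boundaries. An online algorithm learns of the task at time $a_i$.

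Each task runs on its own GPU. At speed $s\ge0$ it draws power $P_i(s)$, where $P_i$ is convex, $P_i(0)=0$, and $P_i(s)>0$ for $s>0$. Any constant background consumption is subtracted from the cap. Our sharp results concern *power-law curves*

$$P_i(s)=\beta_i s^\alpha,$$

with task-specific $\beta_i>0$ and a common $\alpha>1$.

A schedule chooses a speed $s_i^{(t)}$ for each slot of $W_i$. It is *feasible* if $\sum_t\ell_t s_i^{(t)}\ge w_i$ for every $i$. Its *peak* is $\max_t\sum_iP_i(s_i^{(t)})$.

### B. The energy test

The nominal speed, nominal power and least energy of task $i$ are

$$\bar s_i=w_i/|W_i|,\qquad h_i=P_i(\bar s_i),\qquad E_i=h_i|W_i|.$$

By Jensen's inequality, every feasible schedule spends at least $E_i$ on task $i$. A task set passes the *energy test* with budget $\Lambda$ if

$$\sum_{i:\,W_i\subseteq J}E_i\le\Lambda|J|\quad\text{for every interval }J. \tag{2}$$

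The least such $\Lambda$ is the *load* $\Lambda^*$. Every feasible schedule has peak at least $\Lambda^*$.

Test (2) is linear in the admission decisions and contains no DVFS variables. The scheduler below can therefore follow any auction that accepts or rejects bids on arrival and maintains (2).

## IV. Online Scheduling with DVFS

### A. Peak Minimization Problem

We are given $\Lambda$ and a stream of tasks that satisfies (2), and we seek a feasible schedule with small peak. To cover several power models with one proof, fix parameters

$$A>1,\qquad -\frac1{A-1}<m\le1,\qquad \psi(x)=1+m(x-1).$$

Then $\psi\ge0$ on $[0,A]$. Let $q\ge0$ be a nondecreasing function on $[0,A]$ such that

$$P_i(x\bar s_i)\le h_i\,\psi(x)\,q(x)\qquad\text{for all } i \text{ and all } x\in[0,A]. \tag{3}$$

For $g\le A$, put $Q(g)=\int_0^{\max\{g,0\}}q(x)\,dx$. Power-law curves satisfy (3) with $m=1$ and $q(x)=x^{\alpha-1}$.

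### B. Online Algorithm

The algorithm divides each task into equal *tokens* and books their energy against the budget in EDF order. Booking is only an accounting step. It gives token $k$ a time $\tau_k$, which divides its window into a *head* $[a_k,\tau_k]$ and a *tail* $[\tau_k,d_k]$.

Heads and tails are served from two separate priority lists. Each token receives a rate $x_k$, measured in multiples of its task's nominal speed, and lowers the rate available to the tokens behind it. When a token is booked, both lists receive a temporary boost that makes up for this interference.

Tokens inherit the windows of their tasks. Let $\prec$ order tokens by deadline, with ties broken by order of creation. Fix $\varepsilon>0$ and set

$$\ell_{\min}=\min_t\ell_t,\qquad \gamma=\frac{A-1}{(1+\varepsilon)\Lambda}.$$

---

**Algorithm 1: Online DVFS.** In each slot $t$:

1. Divide each newly arrived task $i$ into $n_i=\lceil E_i/(\varepsilon\Lambda\ell_{\min})\rceil$ waiting tokens. Each has energy $E_i/n_i$ and weight $\omega_k=\gamma h_i/n_i$.
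2. Book waiting tokens in the order $\prec$, until the energy booked in this slot is at least $\Lambda\ell_t$ or no token is waiting. Call the booked set $\mathcal B_t$.
3. Find the smallest $\tau\in[u_t,v_t]$ with
$$(A-1)(\tau-u_t)=\sum_{k\in\mathcal B_t}\omega_k(\tau-a_k). \tag{4}$$
Set $\tau_k=\tau$ for all $k\in\mathcal B_t$. The *first phase* of the slot is $[u_t,\tau]$ and the *second phase* is $[\tau,v_t]$.
4. For each phase of positive length, in time order, run Algorithm 2 on two lists.
   - The *head list* holds the tokens whose head contains the phase, including all waiting tokens, in the order $\prec$. Its starting level is $A$ in the first phase and $1$ in the second.
   - The *tail list* holds the tokens whose tail contains the phase, most recently booked first. Its starting level is $1$ in the first phase and $A$ in the second.
5. Run task $i$ throughout the slot at $\bar s_i$ times the average of $x_k$ over its tokens and over the slot.

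---

In a phase $[u,v]$, the work *owed* to token $k$ is

$$o_k=\begin{cases}(v-a_k)-\int_{a_k}^{u}x_k&\text{in the head list},\\[2pt] (d_k-\tau_k)-\int_{\tau_k}^{u}x_k&\text{in the tail list}.\end{cases}$$

Thus a head never runs ahead of nominal progress, and it can be served before $\tau_k$ is known.

---

**Algorithm 2: Rate assignment.** Given a phase $[u,v]$, a list and a starting level $g_0$, set $g\leftarrow g_0$. For each token $k$ in list order:

1. Compute $z=\dfrac{g-\omega_k(1-m)}{1+\omega_km}$, the solution of $z=g-\omega_k\psi(z)$.
2. Set $x_k=\min\{o_k/(v-u),\ \max\{z,0\}\}$ throughout the phase.
3. Set $g\leftarrow g-\omega_k\psi(x_k)$.

---

Test (2) gives $h_i\le\Lambda$, so $\omega_k\le A-1$. By the choice of $m$,

$$1+\omega_km>0. \tag{5}$$

No token receives more than it is owed, so $o_k\ge0$ at all times.

### C. Theoretical Analysis

**Lemma 1.** *Every token is booked in a slot of its window. Equation (4) has a solution in $[u_t,v_t]$, and this solution satisfies*

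$$(A-1)(v_t-\tau)\ge\sum_{k\in\mathcal B_t}\omega_k(d_k-\tau). \tag{6}$$

*Proof:* Suppose that token $k$ is still waiting at time $d_k$. Let $J$ be the longest run of slots ending at $d_k$ such that, after the booking in each of them, some token $j\preceq k$ is waiting. Then $W_k\subseteq J$.

Every slot $t$ of $J$ books energy at least $\Lambda\ell_t$, all of it from tokens that precede $k$. These tokens have deadlines at most $d_k$, and they arrived within $J$ by its maximality. Together with $k$, they have energy greater than $\Lambda|J|$. This contradicts (2).

A token has energy at most $\varepsilon\Lambda\ell_{\min}$, so slot $t$ books at most $(1+\varepsilon)\Lambda\ell_t$. Multiplying by $\gamma$ gives

$$\sum_{k\in\mathcal B_t}\omega_k(d_k-a_k)\le(A-1)\ell_t. \tag{7}$$

For $k\in\mathcal B_t$ we have $a_k\le u_t$ and $v_t\le d_k$. Hence the left side of (4) is at most the right side at $\tau=u_t$, and at least the right side at $\tau=v_t$. A solution exists by continuity. Subtracting (4) from (7) gives (6). □

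**Lemma 2.** *Consider a call of Algorithm 2 with $g_0\le A$.*

*(a) All rates lie in $[0,A]$.*

*(b) If $x_k<o_k/(v-u)$, then $x_k\ge g_0-\sum_j\omega_j\psi(x_j)$, where $j$ ranges over the list up to and including $k$.*

*(c) Writing $i(k)$ for the task of token $k$, we have $\sum_k P_{i(k)}(x_k\bar s_{i(k)})/n_{i(k)}\le Q(g_0)/\gamma$.*

*Proof:* Let $g$ and $g'$ be the levels before and after token $k$, and assume inductively that $g\le A$. By (5), the function $x+\omega_k\psi(x)$ is increasing. It equals $g$ at $z$ and is at least $A$ at $A$. Thus $z\le A$, so $x_k\in[0,A]$ and $g'\le g$. This proves (a).

Direct substitution gives

$$g'-x_k=(1+\omega_km)(z-x_k). \tag{8}$$

Under the hypothesis of (b) we have $x_k\ge z$. Hence $x_k\ge g'$, which is the claim.

For (c), write $i=i(k)$. If $x_k>0$, then $x_k\le z$, so $x_k\le g'$ by (8). By (3) and the monotonicity of $q$,

$$\gamma P_i(x_k\bar s_i)/n_i\le\omega_k\psi(x_k)q(x_k)=(g-g')q(x_k)\le Q(g)-Q(g').$$

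If $x_k=0$, the leftmost term is zero and is again at most $Q(g)-Q(g')$. Summing over the list proves (c). □

The next lemma shows that the boosts make up for all interference.

**Lemma 3.** *The rate $x_k$ has integral $\tau_k-a_k$ over the head of $k$, and integral $d_k-\tau_k$ over its tail.*

*Proof:* Fix one of the two lists. Call the corresponding part of token $j$'s window its *span*, and let $L_j$ be its length. The list always follows one fixed total order of the tokens. By construction, the integral of $x_j$ over its span is at most $L_j$. Suppose that $k$ is the first token in this order to fall short, by an amount $\Delta>0$.

Choose an interval $J$ as follows. For the tail list, take $J=[\tau_k,d_k]$. For the head list, take $J=[u,\tau_k]$, where $u$ is the last phase boundary in $[a_k,\tau_k]$ with $\int_{a_k}^u x_k=u-a_k$. In both cases

$$|J|\le L_k,\qquad\int_Jx_k=|J|-\Delta.$$

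In no phase of $J$ does $k$ receive everything it is owed. That would complete a tail, and for a head it would contradict the choice of $u$. So Lemma 2(b) applies throughout $J$.

Let $S$ consist of $k$ and all tokens that appear ahead of it in the list during some phase of $J$. The *paying phase* of a token is the phase of its booking slot in which this list starts at level $A$. We claim that the paying phase of every $j\in S$ lies in $J$.

- *Tail list.* Token $j$ was booked no earlier than $k$, so $\tau_j\ge\tau_k$. It appears during $J$, so $\tau_j<d_k$. Since $d_k$ is a slot boundary, the second phase of $j$'s booking slot lies in $J$.
- *Head list.* Token $j$ appears during $J$, so $a_j<\tau_k$ and $\tau_j>u$. The first inequality shows that $j$ had arrived when $k$ was booked. Since $j\preceq k$, it follows that $\tau_j\le\tau_k$. The first phase of $j$'s booking slot therefore ends in $(u,\tau_k]$. It lies in $J$ because $u$ is a phase boundary.

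Summing (4) or (6) over the paying phases now gives

$$\int_J g_0\ge|J|+\sum_{j\in S}\omega_jL_j. \tag{9}$$

Each $j\in S\setminus\{k\}$ has average rate exactly 1 over its span. As $\psi$ is affine with $\psi(1)=1$, the integral of $\psi(x_j)$ over that span is $L_j$. As $\psi(x_j)\ge0$, the integral over the part of the span inside $J$ is at most $L_j$. For $k$ itself, $\int_J\psi(x_k)=|J|-m\Delta$.

Integrating Lemma 2(b) over $J$ and using (9), we obtain

$$|J|-\Delta\ \ge\ |J|+\omega_kL_k-\omega_k(|J|-m\Delta)\ \ge\ |J|+\omega_km\Delta.$$

Hence $(1+\omega_km)\Delta\le0$, contradicting (5). □

**Theorem 1.** *Under (2) and (3), Algorithm 1 produces a feasible schedule online. Task $i$ never runs faster than $A\bar s_i$, and the peak is at most*

$$(1+\varepsilon)\,\frac{Q(A)+Q(1)}{A-1}\,\Lambda. \tag{10}$$

*Proof:* By Lemma 3, each token has average rate 1 over its window. Task $i$ therefore receives work $\bar s_i|W_i|=w_i$. The speed bound follows from Lemma 2(a).

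In each phase of its window, a token belongs to exactly one list. One list starts at level $A$ and the other at level 1. By Lemma 2(c), in every phase the sum of $P_{i(k)}(x_k\bar s_{i(k)})/n_{i(k)}$ over both lists is at most $(Q(A)+Q(1))/\gamma$, which is (10). Since each $P_i$ is convex, the averaging in step 5 preserves this bound. □

**Theorem 2.** *With equal slots, Algorithm 1 uses a number of arithmetic operations polynomial in $I$, $T$ and $1/\varepsilon$.*

*Proof:* Applying (2) to the whole horizon bounds the number of tokens by $I+\sum_t\ell_t/(\varepsilon\ell_{\min})$. With equal slots this is $I+T/\varepsilon$. Each slot needs one sort, one linear equation and a constant number of passes over the tokens. □

**Theorem 3.** *Consider power-law curves with exponent $\alpha>1$.*

*(a) Given $\Lambda\ge\Lambda^*$, Algorithm 1 with $A=c_\alpha$ and $m=1$ has peak at most $(1+\varepsilon)C_\alpha\Lambda$.*

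*(b) For every $\rho<C_\alpha$, there is an instance with unit slots and load 1 on which every feasible schedule, even an offline one, has peak greater than $\rho$.*

*Proof:* (a) With $q(x)=x^{\alpha-1}$, the fraction in (10) is $(A^\alpha+1)/(\alpha(A-1))$. Equation (1) can be written as $c^\alpha+1=\alpha c^{\alpha-1}(c-1)$. So the fraction equals $C_\alpha$ at $A=c_\alpha$.

(b) Fix $y\in(0,1]$ and an integer $M$. Use unit slots on $[-M,M]$ and the curve $s^\alpha$. For $n=1,\dots,M$, let $b_n=\lceil yn\rceil$, and create two tasks with windows

$$[-b_n,n]\quad\text{and}\quad[-n,b_n].$$

Choose their workloads so that each has least energy 1, that is, $w^\alpha=|W|^{\alpha-1}$. These windows contain the slots $[n-1,n]$ and $[-n,-n+1]$, respectively. This matches tasks bijectively to slots in their windows, so the load is 1.

Price power at $p(u)=1/(1+|u|)$ at time $u$. The *bill* of a task is the integral of $p$ times its power. For any schedule,

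$$\text{sum of bills}\le 2\ln(M+1)\cdot\text{peak}. \tag{11}$$

Let $r=1/(\alpha-1)$. For a task with speed $s(u)$ on its window $W$, Hölder's inequality gives

$$w^\alpha\le\Big(\int_Wp\,s^\alpha\Big)\Big(\int_Wp^{-r}\Big)^{\alpha-1}.$$

The bill of a task of index $n$ is therefore at least

$$\Big(\frac1{|W|}\int_W(1+|u|)^r\,du\Big)^{-(\alpha-1)}=\frac{1+o(1)}{n}\left(\frac{(1+r)(1+y)}{1+y^{1+r}}\right)^{\alpha-1}, \tag{12}$$

where the $o(1)$ term tends to zero as $n\to\infty$ and does not depend on $M$.

Take $c=c_\alpha$ and $y=c^{1-\alpha}$. By (1), $(\alpha-1)(c^\alpha+1)=\alpha(c^{\alpha-1}+1)$. Hence

$$\frac{(1+r)(1+y)}{1+y^{1+r}}=\frac{\alpha\,c\,(c^{\alpha-1}+1)}{(\alpha-1)(c^\alpha+1)}=c.$$

The bills thus sum to at least $(2C_\alpha-o(1))\ln M$. Comparing with (11) and letting $M\to\infty$ proves (b). □

Differentiation shows that $c_\alpha$ minimizes the fraction in part (a). Substituting $A=1+a/\alpha$ gives

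$$C_\alpha=\min_{a>0}\frac{(1+a/\alpha)^\alpha+1}{a}.$$

So $C_\alpha$ increases with $\alpha$, and its limit is $\min_{a>0}(e^a+1)/a=3.591\ldots$.

An EDR signal may specify a different cap for each slot. A change of clock reduces this case to Theorem 3.

**Corollary 1.** *Consider power-law curves, unit slots, and caps $R_t>0$ announced in advance. Put $\mu(J)=\sum_{t\in J}R_t^{1/\alpha}$. Suppose that, for a known $\theta$,*

$$\sum_{i:\,W_i\subseteq J}\frac{\beta_iw_i^\alpha}{\mu(W_i)^{\alpha-1}}\le\theta\,\mu(J)\quad\text{for every interval of slots }J. \tag{13}$$

*Then all tasks can be finished online with power at most $(1+\varepsilon)\theta C_\alpha R_t$ in each slot $t$. Every task set that can be finished offline under the caps satisfies (13) with $\theta=1$.*

*Proof:* Give slot $t$ the length $R_t^{1/\alpha}$ and divide all speeds in it by $R_t^{1/\alpha}$. Work is unchanged, and power is divided by $R_t$. Condition (13) becomes (2) with $\Lambda=\theta$, so Theorem 3(a) applies. A schedule that respects the caps becomes one of peak at most 1, which forces the load to be at most 1. □

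**Corollary 2.** *For power-law curves and any $\varepsilon>0$, a deterministic online algorithm with no knowledge of $\Lambda^*$ achieves peak at most $(1+\varepsilon)eC_\alpha\Lambda^*$. In particular, it is $(1+\varepsilon)eC_\alpha$-competitive for peak power.*

*Proof:* Fix a positive integer $N$, and let $\Lambda_n=e^{n/N}$ for $n\in\mathbb Z$. Copy $n$ of Algorithm 1 has budget $\Lambda_n/N$ and accuracy $\varepsilon'$, and it starts when it first receives a task.

When task $i$ arrives, let $\lambda_i$ be the load of the tasks seen so far, including $i$. Give the task, with curve $P_i/N$, to the $N$ copies that have $\lambda_i\le\Lambda_n<e\lambda_i$. Run it at the mean of the $N$ speeds that they choose.

The tasks of each copy pass that copy's energy test, so the schedule is feasible. By convexity, its power is at most the total power of the copies. This is at most

$$(1+\varepsilon')C_\alpha\sum_{n:\,\Lambda_n<e\Lambda^*}\frac{\Lambda_n}{N}\le\frac{(1+\varepsilon')\,eC_\alpha\Lambda^*}{N(1-e^{-1/N})}.$$

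The denominator tends to 1 as $N\to\infty$. Take $N$ large and $\varepsilon'$ small. □

*Other GPU curves.* Theorem 1 also handles tasks whose curves have different shapes. Suppose that each $P_i$ is a polynomial of degree at most 3, with nonnegative coefficients and no constant term. Then (3) holds with $m=0$ and $q(x)=\max\{x,x^3\}$. For $A=8/5$, the fraction in (10) is below $3.99$. No task then exceeds 1.6 times its nominal speed, so any hardware speed limit above that value is respected. We do not claim that this constant is sharp.

## V. Scheduling under Further Restrictions

### A. One-Round Auctions and Nested Windows

When all tasks arrive together, their windows are nested. One list then suffices.

**Theorem 4.** *Consider power-law curves, and suppose that any two windows are nested or have disjoint interiors. Given $\Lambda\ge\Lambda^*$, an online algorithm achieves peak at most $(\alpha/(\alpha-1))^{\alpha-1}\Lambda$. The constant is optimal even offline with a common arrival time.*

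*Proof:* Set $A=\alpha/(\alpha-1)$, $m=1$ and $\gamma=(A-1)/\Lambda$. Treat task $i$ as one token of weight $\gamma h_i$ whose tail is all of $W_i$. In each slot, run Algorithm 2 from level $A$, with shorter windows first and ties broken by arrival order.

Suppose that task $k$ is unfinished. Then Lemma 2(b) applies throughout $W_k$. Every task that appears ahead of $k$ during $W_k$ has its window inside $W_k$. Also, $\omega_j\int x_j\le\gamma E_j$ for every task $j$. Hence

$$\int_{W_k}x_k\ge A|W_k|-\gamma\sum_{j:\,W_j\subseteq W_k}E_j\ge|W_k|,$$

a contradiction. By Lemma 2(c), the peak is at most $A^\alpha\Lambda/(\alpha(A-1))=A^{\alpha-1}\Lambda$.

For the lower bound, take tasks of least energy 1 with windows $[0,n]$, $n=1,\dots,M$. The load is 1. The computation in (12) with $y=0$ gives bills of at least $(A^{\alpha-1}-o(1))/n$. They sum to at most $\ln(M+1)$ times the peak. Let $M\to\infty$. □

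### B. One Frequency per Task

Now require task $i$ to choose a single speed $f_i$. It runs for a fraction $z_i^{(t)}\in[0,1]$ of slot $t$, does work $\ell_tz_i^{(t)}f_i$, and draws average power $z_i^{(t)}\beta_if_i^\alpha$. The peak is the largest total average power in a slot. The model of [1] has $z_i^{(t)}\in\{0,1\}$. Our lower bounds also apply under that restriction, while our upper bounds use fractional slots.

Let $F_\alpha^{\rm off}$ be the supremum, over instances, of the optimal peak divided by the load. Let $F_\alpha^{\rm on}\ge F_\alpha^{\rm off}$ be the infimum of the factors $\rho$ for which an online algorithm, given $\Lambda\ge\Lambda^*$, guarantees peak at most $\rho\Lambda$.

**Theorem 5.** *As $\alpha\to\infty$, both $F_\alpha^{\rm off}$ and $F_\alpha^{\rm on}$ equal $(2+o(1))\ln\alpha$. Moreover, $4.32\le F_3^{\rm off}\le F_3^{\rm on}\le6.62$.*

*Proof:* (Upper bounds) Fix $1<A<B$ and choose $f_i=A\bar s_i$. An average speed $s\le f_i$ then costs power $\beta_if_i^{\alpha-1}s$. With these linear curves, the tasks pass the energy test with budget $A^{\alpha-1}\Lambda$.

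Condition (3) holds with $m=-1/(B-1)$ and $q(x)=(B-1)x/(B-x)$. For $0\le g\le A$,

$$Q(g)=(B-1)\Big(B\ln\frac{B}{B-g}-g\Big).$$

Theorem 1 keeps each average speed at most $f_i$, so its schedule can be realized. It gives

$$F_\alpha^{\rm on}\le A^{\alpha-1}\,\frac{B-1}{A-1}\Big(B\ln\frac{B^2}{(B-A)(B-1)}-A-1\Big). \tag{14}$$

For $\alpha=3$, $A=5/4$ and $B=5/3$, the right side is $\frac{25}{6}\big(\frac53\ln10-\frac94\big)<6.62$.

For large $\alpha$, put $L=\ln\alpha$, $A=1+1/(\alpha L)$ and $B=A+1/(\alpha L^2)$. The first two factors in (14) tend to 1, and the last is $2L+O(\ln L)$.

(Lower bounds) Use the instance and the price from Theorem 3(b), with $y$ to be chosen. Consider the task with window $W=[-b_n,n]$, the other task of index $n$ being symmetric. Let $z(u)$ be its running fraction, and let $\eta\in(0,1]$ be the average of $z$ over $W$. Its speed is at least $\bar s/\eta$, and $\bar s^\alpha=1/|W|$. So its bill is at least

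$$\frac{\eta^{-\alpha}}{|W|}\int_Wzp.$$

We bound the integral in two ways. First, $p\ge1/(1+n)$ on $W$, so $\int_Wzp\ge\eta|W|/(1+n)$.

Second, let $\iota_-$ and $\iota_+$ be the integrals of $1-z$ over the negative and positive parts of $W$. Then $\iota_-+\iota_+=(1-\eta)|W|$. On each side, $\int zp$ is smallest when the idle time is placed next to the origin. With the arithmetic–geometric mean inequality, this gives

$$\int_Wzp\ge\ln\frac{(1+b_n)(1+n)}{(1+\iota_-)(1+\iota_+)}\ge\ln\frac{4(1+b_n)(1+n)}{(2+(1-\eta)|W|)^2}.$$

Let $n\to\infty$ along any subsequence on which $\eta$ converges. If the limit is 0 or 1, the first or second bound, respectively, shows that $n$ times the bill tends to infinity. Otherwise both bounds pass to the limit. Every bill of index $n$ is therefore at least $(\Phi(y)-o(1))/n$, where

$$\Phi(y)=\inf_{0<\eta<1}\max\left\{\eta^{1-\alpha},\ \frac{\eta^{-\alpha}}{1+y}\ln\frac{4y}{(1+y)^2(1-\eta)^2}\right\}.$$

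By (11), $F_\alpha^{\rm off}\ge\Phi(y)$.

For large $\alpha$, take $y=1/L$. If $1-\eta\ge L/(\alpha-1)$, the first term is at least $e^L=\alpha$. Otherwise the second term is at least

$$\frac1{1+y}\ln\frac{(\alpha-1)^2}{L^3}=(2-o(1))L.$$

For $\alpha=3$, take $y=1/4$. The first term exceeds 4.32 when $\eta\le0.48$. The second term is at least 4.32 exactly when

$$\phi(\eta):=\ln\frac{0.8}{1-\eta}-2.7\eta^3\ge0.$$

On $[0.48,1)$, the critical points of $\phi$ solve $\eta^2(1-\eta)=10/81$. They are a local maximum near $0.494$ and a local minimum near $0.8134$, where $\phi>0.002$. Since $\phi(0.48)>0.13$, the function is positive on $[0.48,1)$. Hence $\Phi(1/4)\ge4.32$. □

## VI. Conclusion

For power-law DVFS, an interval energy budget converts into a power cap at the exact worst-case rate $C_\alpha<3.6$. When the budget is known, this rate is the same online and offline. It falls when windows are nested, and it grows without bound in $\alpha$ when each task is held to one frequency.

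The equality of the online and offline rates concerns the worst case over all task sets of a given load. It does not determine the best competitive ratio against the optimal peak of each instance, for which Corollaries 1 and 2 give only upper bounds. The exact single-frequency rate for fixed $\alpha$ also remains open.

## References

[1] Y. He, L. Ma, and C. Huang, "Online Demand Response of GPU Cloud Computing with DVFS," in *IEEE/ACM IWQoS*, 2018.

[2] L. Zhang, S. Ren, C. Wu, and Z. Li, "A Truthful Incentive Mechanism for Emergency Demand Response in Colocation Data Centers," in *IEEE INFOCOM*, 2015.

[3] F. Yao, A. Demers, and S. Shenker, "A Scheduling Model for Reduced CPU Energy," in *IEEE FOCS*, 1995.

[4] N. Bansal, T. Kimbrel, and K. Pruhs, "Speed Scaling to Manage Energy and Temperature," *Journal of the ACM*, vol. 54, no. 1, 2007.

[5] R. Różycki, G. Waligóra, and J. Węglarz, "Scheduling Preemptable Jobs on Identical Processors under Varying Availability of an Additional Continuous Resource," *Int. J. Appl. Math. Comput. Sci.*, vol. 26, no. 3, pp. 693–706, 2016.

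[6] R. Vaze and J. Nair, "Speed Scaling with Multiple Servers under a Sum Power Constraint," arXiv:2108.06935, 2021.

[7] S. Bruchhold, F. Eberle, G. Moneftsis, M. Rau, and A. Vesterlund, "Online Demand Strip Packing: Absolute and Asymptotic Guarantees," arXiv:2612.02216, 2026.

[8] C. L. Liu and J. W. Layland, "Scheduling Algorithms for Multiprogramming in a Hard-Real-Time Environment," *Journal of the ACM*, vol. 20, no. 1, pp. 46–61, 1973.

[9] W. A. Horn, "Some Simple Scheduling Algorithms," *Naval Research Logistics Quarterly*, vol. 21, pp. 177–185, 1974.

[10] L. Chen, N. Megow, and K. Schewior, "An O(m² log m)-Competitive Algorithm for Online Machine Minimization," arXiv:1506.05721, 2015.

[11] M. Chrobak and C. Kenyon-Mathieu, "Competitiveness via Doubling," *ACM SIGACT News*, vol. 37, no. 4, 2006.

[12] L. Grafakos and S. Montgomery-Smith, "Best Constants for Uncentred Maximal Functions," *Bull. London Math. Soc.*, vol. 29, pp. 60–64, 1997.

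[13] K. Knopp, "Über Reihen mit positiven Gliedern," *J. London Math. Soc.*, vol. 3, pp. 205–211, 1928.

[14] A. Osękowski and M. Rapicki, "Sharp Weighted Inequalities for Harmonic Maximal Operators," *New York J. Math.*, vol. 28, pp. 140–153, 2022.
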